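\documentclass[letterpaper,12pt,hidelinks]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\M}{\bm{M}}
\newcommand{\G}{\bm{G}}
\newcommand{\A}{\bm{A}}
\newcommand{\K}{\bm{K}}
\newcommand{\R}{\bm{R}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Eff}{Eff}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{{\bf Remark}}

\begin{document}
\title{The Minimax Efficiency of Divide-and-Conquer Subdata Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide-and-conquer subdata selection splits a large regression data set at random into $B$ blocks, lets each block choose $k/B$ of its rows, and pools the choices. We determine how much information this must cost relative to the D-optimal subdata of size $k$ from the full data. With $p$ covariates, the best expected D-efficiency that a rule can guarantee on all data sets is
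\[
\exp\big[(B-1)W_0\{-1/(eB)\}\big]+O\big(\sqrt{pB/k}+1/p\big),
\]
where $W_0$ is the Lambert function. The leading term is $0.793$ for two blocks and decreases to $e^{-1/e}=0.692$. It is attained, without assumptions on the covariates, by a polynomial-time rule that discounts rows of high leverage. Forwarding more rows for a second, central selection does not improve it unless their number is exponential in $p$. The quota $k/B$ must be at least of order $p$ for any constant guarantee. Under the A- and E-criteria the minimax efficiency is only of order $1/p$, even with two blocks.
\end{abstract}

\section{Introduction}

When a data set is too large to analyze, or its responses are too expensive to measure, one may work with a small number of well-chosen rows. When it is also too large to hold on one machine, those rows have to be chosen block by block. This paper asks what that restriction costs.

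For estimation, the usual conclusion about divide-and-conquer methods is that splitting is asymptotically free if the number of blocks is moderate \citep{lin2011,shang2017}. Selection is a different problem. The value of a row depends on which other rows are available, and a block does not know what the other blocks contain.

With access to the full data, subdata selection is well understood. \citet{wys2019} introduced information-based optimal subdata selection (IBOSS), a fast method motivated by D-optimality. Methods based on optimal bounded designs were developed by \citet{pronzato2021}, \citet{glemser2023} and \citet{yang2026}. If the subdata size $k$ is large compared with the number of covariates $p$, efficiency close to one is attainable in polynomial time on every data set \citep{singh2020,allenzhu2021}.

\citet{wang2019} proposed to split the data into $B$ blocks, run IBOSS with quota $k/B$ on each, and pool the results. For random partitions, under conditions on $B$ and on the covariate tails, that paper showed that the slope variances keep the orders they have under IBOSS. It left open how efficiency depends on $B$. Its determinant bound involves the correlation matrix of the selected rows, and on the scale of D-efficiency the bound is at most of order $1/p$.

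The closest guarantees for arbitrary data come from composable core-sets. For adversarial partitions, \citet{indyk2020} obtained D-efficiency $1/p$ up to logarithmic factors when rows may be repeated, and showed that summaries of polynomial size can do essentially no better. \citet{mahabadi2022} treated selection without repetition, with efficiency of order $p^{-2}$ from about $kp$ rows per block. For random partitions, \citet{mirrokni2015} and \citet{barbosa2015} gave constant-factor guarantees for submodular objectives. These concern the logarithm of a determinant and give no constant bound on D-efficiency. Moreover, with only $k/B$ items per block, the best factor for general submodular objectives is of order $B^{-1/2}$ \citep{mirrokni2015}.

We find the minimax D-efficiency of Wang's scheme when IBOSS may be replaced by any local rule. For large $p$ and $k/(pB)$ it is an explicit function $v(B)$, which decreases strictly to $e^{-1/e}$. Thus some loss is unavoidable even with two blocks, but it stays bounded as the number of blocks grows. We give one algorithm that attains $v(B)$ for all $B\ge2$, with a finite sample guarantee that does not depend on the size, tails or conditioning of the data. We also find the order of the minimax A- and E-efficiencies.

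Section~\ref{sec:frame} formulates the problem. Section~\ref{sec:alg} gives the algorithm and the theorems, and Section~\ref{sec:num} evaluates the efficiency formula. Section~\ref{sec:end} discusses what remains open. The proofs are in Section~\ref{sec:proofs}.

\section{Framework and the minimax problem}\label{sec:frame}

Consider the linear model
\[
y_i=\beta_0+\z_i\tp\bm\beta_1+\varepsilon_i=\x_i\tp\bm\beta+\varepsilon_i,\qquad i=1,\dots,N,
\]
where $\z_i\in\mathbb R^p$, $\x_i=(1,\z_i\tp)\tp$, and the errors are uncorrelated with mean zero and variance one. Put $d=p+1$. The $\x_i$ are fixed and span $\mathbb R^d$. For a set $S$ of rows or a vector $\w$ of weights, the information matrix is
\[
\M(S)=\sum_{i\in S}\x_i\x_i\tp,\qquad \M(\w)=\sum_i w_i\x_i\x_i\tp .
\]
The least squares estimator $\hat{\bm\beta}_S$ has covariance matrix $\M(S)^{-1}$.

A criterion $\Phi$ is a nonnegative function of the information matrix that is positively homogeneous, nondecreasing in the Loewner order $\preceq$, and positive on nonsingular matrices. The D-, A- and E-criteria are $(\det\M)^{1/d}$, $1/\tr(\M^{-1})$ and the smallest eigenvalue of $\M$. For a subdata size $k\ge d$, let
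\[
\Eff_\Phi(S)=\Phi\{\M(S)\}\Big/\max_{|T|=k}\Phi\{\M(T)\},
\]
where $T$ ranges over subsets of the full data.

As in \citet{wang2019}, let $N=Bn$ and $k=Bm$, with integers $n>m$ and $B\ge2$. The rows are partitioned uniformly at random into blocks $V_1,\dots,V_B$ of size $n$. A \emph{divide-and-conquer rule} chooses $m$ rows $S_b\subset V_b$ from each block and returns $S=S_1\cup\dots\cup S_B$. The choice of $S_b$ may depend on the multiset of covariate vectors in $V_b$, on $(N,k,B,b)$, and on auxiliary random numbers shared by all blocks. The minimax efficiency is
\[
\cE_\Phi(p,m,B)=\sup_{\text{rules}}\ \inf_{\text{data sets}}\ \Exp\,\Eff_\Phi(S).
\]
The infimum includes the choice of $N$, and the expectation is over the partition and the auxiliary random numbers.

Divide-and-conquer IBOSS gives no positive lower bound on $\cE_D$. For example, let two rows have $\z=\pm(1/2,-1/2)\tp$ and divide the others equally between $\pm(1,1)\tp$. For large $N$, with high probability only the latter are selected, and $\M(S)$ is singular.

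To state the answer, put $q=1-1/B$ and let $\lambda$ be the unique root in $(1/e,1/2)$ of $\log\lambda=\lambda/B-1$. Define
\begin{equation}\label{eq:v}
v(B)=e^{-q\lambda}=\exp\big[(B-1)W_0\{-1/(eB)\}\big]
=\min_{0<a\le1}\Big(\frac{a}{q+a/B}\Big)^{a}.
\end{equation}
Here $W_0$ is the principal branch of the Lambert function. For the last equality, the tangent to the logarithm at $1/\lambda$ gives
\begin{equation}\label{eq:tangent}
\log t\le\lambda(t-1/B),\qquad t>0.
\end{equation}
Apply this with $t=(q+a/B)/a$. Equality holds at
\begin{equation}\label{eq:alpha}
a=\alpha:=\frac{q\lambda}{1-\lambda/B}\in\Big(\frac1{2e},\frac12\Big),
\qquad\text{where}\quad \frac{\alpha}{q+\alpha/B}=\lambda,\quad \lambda^\alpha=v(B).
\end{equation}
Throughout, $C$ and the constants in $O(\cdot)$ are universal.

\section{Divide-and-conquer algorithm with discounted leverages}\label{sec:alg}

Suppose that a block finds a single row with very high leverage. If it ignores that row when spending the rest of its quota, it may waste rows on a direction that is already well estimated. If it trusts that row fully, it may neglect a direction that is still weak in the pooled data. Our rule counts the excess leverage of such a row at a fraction $\gamma$ of its value.

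Assume $m\ge100d$ and set $\delta=\sqrt{d/m}\le1/10$. For $\gamma\in[1/3,1]$ define
\[
\rho(\ell)=\min(1,\delta/\ell),\qquad
\psi(\ell)=\int_0^\ell\{\gamma+(1-\gamma)\rho(t)\}\,dt .
\]
For a set $V$ of at least $m$ rows, let $P_V=\{\w\in[0,1]^V:\sum_iw_i=m\}$ and
\[
F(\G,\w)=\log\det\G+\sum_{i\in V}w_i\psi(\x_i\tp\G^{-1}\x_i),\qquad
\Psi_V(\w)=\inf_{\G\succ0}F(\G,\w).
\]
Inverses, determinants and positive definiteness here refer to the span of $\{\x_i:i\in V\}$, so blocks of deficient rank are allowed. The function $\Psi_V$ is concave, being an infimum of affine functions. For $\gamma=1$ it is $\log\det\M(\w)+d$, the usual D-criterion. The minimax rule uses $\gamma=1/3$.

Weights are converted into rows by the rounding theorem of \citet[Section 2 of the arXiv version]{allenzhu2021}. It states that if $0<\eta\le1/3$ and $m\ge5d/\eta^2$, then from any $\w\in P_V$ one can compute in polynomial time a set $S\subset V$ with $|S|=m$ and $\M(S)\succeq(1-3\eta)\M(\w)$. We take $\eta=\sqrt5\,\delta$.

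\begin{algorithm}
\caption{Divide-and-conquer selection with discounted leverages}\label{alg:1}
\begin{algorithmic}
\STATE {\bf Input:} covariates, number of blocks $B$, quota $m$, discount $\gamma$
\STATE {\bf Output:} subdata $S$ of size $k=Bm$
\STATE Partition the rows at random into $V_1,\dots,V_B$ of equal size
\FOR{$b$ in $1,\dots,B$}
\STATE Find $\tilde\w\in P_{V_b}$ that maximizes $\Psi_{V_b}$ to within $\delta^2/10$
\STATE Round $\tilde\w$ to $m$ rows $S_b$ with $\M(S_b)\succeq(1-7\delta)\M(\tilde\w)$
\ENDFOR
\RETURN $S=S_1\cup\dots\cup S_B$
\end{algorithmic}
\end{algorithm}

The exact solution on $V$ has a simple description. Write $\ell_i=\x_i\tp\G^{-1}\x_i$ and call it the leverage of row $i$. A pair $(\G,\w)$ with $\G\succ0$ and $\w\in P_V$ is \emph{balanced} if
\begin{align}
&\G=\sum_{i\in V}w_i\psi'(\ell_i)\x_i\x_i\tp,\label{eq:B1}\\
&\ell_i\ge\ell_j\quad\text{whenever } w_i>0\text{ and }w_j<1.\label{eq:B2}
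\end{align}
We will show that a balanced pair exists and that its weights maximize $\Psi_V$. Equation~\eqref{eq:B1} defines an M-estimator of scatter with Huber-type weights \citep{maronna1976}. Condition~\eqref{eq:B2} is the threshold condition familiar from bounded designs \citep{sahm2001}. So a block chooses the rows that lie farthest out relative to a robustified scatter matrix of the chosen rows themselves.

\begin{remark}
The maximization takes polynomially many arithmetic operations, whatever the conditioning of the data. For fixed $\w$, the solution of \eqref{eq:B1} lies between $\M(\w)/3$ and $\M(\w)$. Iterating \eqref{eq:B1} is a contraction with ratio $2/3$ in Thompson's metric, because $\log\psi'(\ell)$ is $2/3$-Lipschitz in $\log\ell$. The gradient of $\Psi_V$ has entries $0\le\psi(\ell_i)\le3/w_i$, and $\sum_iw_i\psi(\ell_i)\le3d$. Hence mixing in the uniform weights in proportion $1/(100m)$ costs less than $\delta^2/20$. One may therefore use projected gradient ascent on $\{w_i\ge1/(100n)\}$, where the gradient entries are at most $300n$.
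\end{remark}

\subsection{Theoretical properties}

Our main result identifies the minimax D-efficiency for every number of blocks.

\begin{theorem}\label{thm:main}
For all $p\ge1$, $B\ge2$ and $k=Bm\ge d$,
\[
v(B)-C\sqrt{\frac{pB}{k}}\ \le\ \cE_D(p,m,B)\ \le\ v(B)+C\Big(\frac1p+\frac pk\Big).
\]
In particular, $\cE_D-v(B)\to0$ uniformly in $B$ as $p\to\infty$ and $m/p\to\infty$.
\end{theorem}

The next two theorems give the two inequalities in stronger forms. Take a balanced pair in each block, collect the weights into one vector $\w$, and let $\ell_i$ be the leverage of row $i$ in its own block. Put
\begin{equation}\label{eq:A}
\A=\sum_{i=1}^Nw_i\{1-\rho(\ell_i)\}\x_i\x_i\tp,\qquad \xi=\frac1d\tr\{\M(\w)^{-1}\A\}.
\end{equation}
Thus $\xi\in[0,1]$ is the share of the pooled information due to leverage in excess of $\delta$.

\begin{theorem}\label{thm:ach}
Let $m\ge100d$. On every data set, Algorithm~\ref{alg:1} with $\gamma=1/3$ satisfies
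\begin{equation}\label{eq:ach}
\Exp\log\Eff_D(S)\ \ge\ \max\{\log v(B),\,-\Exp\xi\}-C\delta .
\end{equation}
With $\gamma=1$ it satisfies $\Exp\,\Eff_D(S)\ge B/(2B-1)-C\delta$.
\end{theorem}

Theorem~\ref{thm:ach} is the counterpart of Theorem 1 of \citet{wang2019}. Its bound $v(B)$ contains no correlation matrix, order statistic or power of $p$. The second term of the maximum shows that the worst-case guarantee costs little on regular data. The average leverage of the chosen rows is of order $\delta^2$. If no leverage exceeds the much larger value $\delta$, then $\xi=0$ and the efficiency is $1-O(\delta)$. The last assertion covers the natural proposal of solving the ordinary D-optimal problem in each block.

\begin{remark}
If the rows are independent and identically distributed, cutting the file into consecutive blocks is equivalent to a random partition. Theorem~\ref{thm:ach} then holds without moment or tail conditions. Its proof uses only $\x_i\ne\bm 0$, so it applies to any model in which each row contributes a known information matrix of rank one.
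\end{remark}

\begin{theorem}\label{thm:conv}
(a) For every divide-and-conquer rule there is a data set on which
\[
\Exp\,\Eff_D(S)\le v(B)+C(1/p+p/k).
\]
(b) Suppose that each block may instead forward up to $k_1/B$ rows, where $k_1\ge k$, and that $S$ consists of $k$ forwarded rows chosen with knowledge of the full data. For every such procedure there is a data set on which
\[
\Exp\,\Eff_D(S)\le v(B)+C\big\{\sqrt{(\log k_1)/p}+p/k\big\}.
\]
\end{theorem}

Part (b) includes the common strategy of taking $k$ rows from every block and selecting again from the union. When $p$ and $m/p$ are large and $\log k_1=o(p)$, the optimal constant for randomized composable core-sets is therefore also $v(B)$, and $k/B$ rows per block already attain it.

Criteria based on individual variances behave differently.

\begin{theorem}\label{thm:AE}
Let $m\ge100d$. On every data set, for every criterion $\Phi$ and every $\bm c\in\mathbb R^d$, Algorithm~\ref{alg:1} satisfies
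\[
\Exp\,\Eff_\Phi(S)\ge\frac{1-C\delta}{p+2},\qquad
\Exp\,\Var(\bm c\tp\hat{\bm\beta}_S\mid S)\le(1+C\delta)(p+2)\min_{T}\Var(\bm c\tp\hat{\bm\beta}_T),
\]
where $T$ ranges over the nonsingular subdata of size $k$. Conversely,
\[
\max(\cE_A,\cE_E)\le\frac{k}{k-3p}\cdot\frac{B}{(B-1)p}.
\]
\end{theorem}

Hence $p\cE_A\to1$ and $p\cE_E\to1$ as $p$, $B$ and $m/p$ tend to infinity. In this limit one algorithm is minimax for the D-, A- and E-criteria simultaneously. A factor $p$ also appears in the variance bounds of \citet[Theorem 2]{wang2019}. Theorem~\ref{thm:AE} shows that no local rule can avoid such a factor in the worst-case mean squared error.

Finally, the number of blocks cannot be of larger order than $k/p$.

\begin{theorem}\label{thm:small}
If $k\ge d$ and $m<p$, then $\cE_D(p,m,B)\le m/p=k/(pB)$.
\end{theorem}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab:1} evaluates \eqref{eq:v} and \eqref{eq:alpha}. These are values of the limiting formulas, not simulation results. The first split accounts for about two thirds of the largest possible loss, and little more is lost beyond ten blocks.

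\begin{table}[h]
\centering
\caption{The minimax D-efficiency $v(B)$ and the parameters of the hardest data sets.}\label{tab:1}
\begin{tabular}{|c|cccccc|}
\hline
$B$&2&3&5&10&50&$\infty$\\
\hline
$v(B)$&0.793&0.754&0.727&0.709&0.695&0.692\\
$\alpha$&0.302&0.329&0.346&0.358&0.366&0.368\\
$\lambda$&0.464&0.424&0.398&0.382&0.371&0.368\\
\hline
\end{tabular}
\end{table}

In the data sets that prove Theorem~\ref{thm:conv}, each of $(1-\alpha)p$ slopes is determined by one outlying row. The optimal subdata spends the rest of its budget on the other $\alpha p$ slopes. A block sees only a fraction $1/B$ of the outlying rows, so it must spread its quota over about $(q+\alpha/B)p$ candidates. Each slope that matters then receives a fraction $\lambda$ of the information it should have, and the D-efficiency is $\lambda^\alpha$. For $B=\infty$ this is the minimum of $a^a$, which also gives the constant $e^{-1/e}$ in fair division \citep{barman2018}.

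\section{Concluding remarks}\label{sec:end}

We have determined the worst-case cost of selecting subdata block by block. Under the D-criterion the cost is an explicit constant for each $B$, and under the A- and E-criteria it is a factor of order $p$. The last form of \eqref{eq:v} shows that $v(B)$ is strictly decreasing. So the nontrivial optimal number of partitions suggested by \citet{wang2019} does not occur in the minimax problem. This does not exclude it for IBOSS under a particular covariate distribution.

Algorithm~\ref{alg:1} is slower than IBOSS, and we have not optimized the constant $C$. It would be useful to know whether $v(B)$ can be attained in $O(Np)$ time. The exact minimax value for fixed $p$, or for a fixed ratio $m/p$, also remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

In this subsection and the next, $\delta\le1/10$ and $\gamma\in[1/3,1]$. Put
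\[
u(\ell)=\ell\psi'(\ell)=\gamma\ell+(1-\gamma)\min(\ell,\delta),\qquad
\varphi(s)=\max\{(e^s-1-s)/3,\ -s-3\}\ge0.
\]
Both $u$ and $\psi$ are strictly increasing and equal $\ell$ on $[0,\delta]$. Also $\psi$ is concave and $\ell/3\le u(\ell)\le\psi(\ell)\le\ell$. Leverages are invariant under linear changes of coordinates, so any two positive definite matrices may be taken to be diagonal. The first lemma is a quantitative form of the geodesic convexity of scatter estimation \citep{wiesel2012}.

\begin{lemma}\label{lem:basic}
Let $\G_1,\G_2$ be diagonal and positive definite, and let $s_j=\log(G_{1,jj}/G_{2,jj})$. For $\x\ne\bm0$ put $\ell=\x\tp\G_1^{-1}\x$. Then
\[
\psi(\x\tp\G_2^{-1}\x)-\psi(\ell)\ \ge\ \psi'(\ell)\sum_j\frac{x_j^2}{G_{1,jj}}\{s_j+\varphi(s_j)\}.
\]
Consequently, if $(\G_1,\w)$ satisfies \eqref{eq:B1}, then
\begin{equation}\label{eq:strong}
F(\G_2,\w)-F(\G_1,\w)\ge\sum_j\varphi(s_j).
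\end{equation}
\end{lemma}

\begin{proof}
The function $s\mapsto\psi(\ell e^s)-\gamma\ell e^s$ is convex, so
\[
\psi(\ell e^s)-\psi(\ell)\ge u(\ell)s+\gamma\ell(e^s-1-s).
\]
The left side is also at least $-\psi(\ell)\ge-3u(\ell)$. Hence it is at least $u(\ell)\{s+\varphi(s)\}$. Now $\x\tp\G_2^{-1}\x$ is the average of the numbers $\ell e^{s_j}$ with weights $x_j^2/(\ell G_{1,jj})$, and concavity of $\psi$ gives the first claim. Summing it with weights $w_i$ and using \eqref{eq:B1} gives \eqref{eq:strong}.
\end{proof}

\begin{lemma}\label{lem:local}
(a) Every set $V$ of at least $m$ rows has a balanced pair $(\G,\w)$. For any such pair, $\w$ maximizes $\Psi_V$, $\sum_iw_iu(\ell_i)\le d$, and $\ell_j\le\delta^2$ whenever $w_j<1$.

(b) If $|V|>m$ and $\tilde\w\in P_V$ maximizes $\Psi_V$ to within $\delta^2/10$, then $\M(\tilde\w)\succeq(1-2\delta)\M(\w)$.
\end{lemma}

\begin{proof}
(a) Let $f(\G)=\max_{\w\in P_V}F(\G,\w)$. Uniform weights show that
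\[
f(\G)\ge\log\det\G+\frac{m}{3|V|}\tr\{\G^{-1}\M(V)\},
\]
so $f$ attains its minimum at some $\G\succ0$. The maximizers of $F(\G,\cdot)$ are the weights satisfying \eqref{eq:B2}. Their gradients $\nabla_{\G}F(\G,\w)$ form a compact convex set. By Danskin's formula its support function is the directional derivative of $f$, which is nonnegative in every direction. So the set contains zero, and a zero gradient is \eqref{eq:B1}.

For a balanced pair and any $\tilde\w\in P_V$, \eqref{eq:B2} and \eqref{eq:strong} give
\begin{equation}\label{eq:chain}
\Psi_V(\tilde\w)\le F(\G,\tilde\w)\le F(\G,\w)=\Psi_V(\w).
\end{equation}
Multiplying \eqref{eq:B1} by $\G^{-1}$ and taking traces gives $\sum_iw_iu(\ell_i)\le d$. If $w_j<1$, then \eqref{eq:B2} gives $mu(\ell_j)\le d$, so $\ell_j\le\delta^2$.

(b) Each inequality in \eqref{eq:chain} has a gap of at most $\delta^2/10$. Since $\Psi_V(\tilde\w)$ is finite, $\M(\tilde\w)$ is nonsingular on the span of $V$. So $F(\cdot,\tilde\w)$ has a minimizer $\tilde\G$, which satisfies \eqref{eq:B1}. Denote its leverages by $\tilde\ell_i$. We have $\varphi(s)>\delta^2/10$ for $|s|\ge\delta$. Thus \eqref{eq:strong} and the first gap give $e^{-\delta}\G\preceq\tilde\G\preceq e^{\delta}\G$. In particular $|\rho(\tilde\ell_i)-\rho(\ell_i)|\le\delta$.

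Let $\tau=\max\{\ell_j:w_j<1\}\le\delta^2$. The second gap equals $\sum_i(w_i-\tilde w_i)\{\psi(\ell_i)-\tau\}$, and all its terms are nonnegative. Hence $\ell_i>\delta$ implies $w_i=1$ and $1-\tilde w_i\le\delta/9$. By \eqref{eq:B1},
\[
\M(\w)=\G+(1-\gamma)\sum_iw_i\{1-\rho(\ell_i)\}\x_i\x_i\tp,
\]
and the same identity holds with tildes. Therefore
\[
\M(\tilde\w)\succeq\M(\w)-\delta\G-\frac23\cdot\frac{10\delta}{9}\sum_{i:\,\ell_i>\delta}\x_i\x_i\tp\succeq(1-2\delta)\M(\w).\qedhere
\]
\end{proof}

The next lemma controls the effect of deleting a row. Its first bound holds however extreme that row is.

\begin{lemma}\label{lem:delete}
Let $|V|>m$, $r\in V$ and $V'=V\setminus\{r\}$. Let $(\G,\w)$ and $(\G',\w')$ be balanced on $V$ and $V'$, and put $\mu=w_ru(\ell_r)$. Then $\G'\preceq(1+154\mu)\G$. If $\mu\le1/7$, then $e^{-7\mu}\G\preceq\G'\preceq e^{7\mu}\G$.
\end{lemma}

\begin{proof}
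Let $\bm H=w_r\psi'(\ell_r)\x_r\x_r\tp$. It has rank at most one and $\bm H\preceq\G$, so $\mu=\tr(\G^{-1}\bm H)\le1$.

Suppose first that $\x_r$ is in the span of $V'$. Take $\G$ and $\G'$ diagonal, and put
\[
s_j=\log(G'_{jj}/G_{jj}),\qquad s_+=\max(0,\max_js_j),\qquad c_j=H_{jj}/G_{jj}.
\]
Then $c_j\ge0$ and $\sum_jc_j=\mu$. For $i\in V'$ let $\Delta_i=\psi(\ell_i)-\psi(\ell_i')$. Applying Lemma~\ref{lem:basic} in both directions and using \eqref{eq:B1},
\begin{equation}\label{eq:two}
\sum_{i\in V'}w_i'\Delta_i\ge\sum_j\{s_j+\varphi(s_j)\},\qquad
-\sum_{i\in V'}w_i\Delta_i\ge\sum_j(1-c_j)\{-s_j+\varphi(-s_j)\}.
\end{equation}
The second application also gives $\Delta_i\le u(\ell_i)s_+$ for each $i$.

If $w_i'>w_i$ and $w_t'<w_t$, then \eqref{eq:B2} gives $\ell_i'\ge\ell_t'$ and $\ell_i\le\ell_t$, so $\Delta_i\le\Delta_t$. Let $i^*$ maximize $\Delta_i$ among the rows with $w_i'>w_i$. Since $\sum_{V'}(w_i'-w_i)=w_r$,
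\[
\sum_{i\in V'}(w_i'-w_i)\Delta_i\le w_r\Delta_{i^*}\le w_ru(\ell_{i^*})s_+\le\mu s_+ .
\]
The last step uses \eqref{eq:B2} and $w_{i^*}<1$. If there is no such row, then $\w'=\w$ on $V'$ and the sum is zero. Adding the inequalities \eqref{eq:two} now gives
\begin{equation}\label{eq:stab}
\sum_j\{\varphi(s_j)+(1-c_j)\varphi(-s_j)+c_js_j\}\le\mu s_+ .
\end{equation}

Let $\zeta=\max_j|s_j|$. Since $\varphi(s)+\varphi(-s)\ge s^2/3$, \eqref{eq:stab} implies $(1-\mu)\zeta^2/3\le2\mu\zeta$. For $\mu\le1/7$ this gives $\zeta\le7\mu$, which proves both claims in that case.

For general $\mu$, the $j$-th term of \eqref{eq:stab} is at least $c_j\{\varphi(s_j)+s_j\}\ge-3c_j$. It is at least $\varphi(s_j)$ if $s_j\ge0$. Hence $\varphi(s_+)\le s_++3$, so $e^{s_+}\le4s_++10$ and $e^{s_+}<23$. Thus $\G'\preceq23\G$, which proves the first claim for $\mu>1/7$.

Finally, suppose that $\x_r$ is outside the span of $V'$. Adjoin $\x_r$ to a basis of that span. In this basis $\G$ is block diagonal, with blocks $\G-\bm H$ and $\bm H$. So $\mu=1$, and replacing $\G$ by $\G-\bm H$ leaves the leverages in $V'$ unchanged. The argument above applies on the span of $V'$, with $\G-\bm H$ in place of $\G$ and all $c_j=0$. It gives $\G'\preceq23(\G-\bm H)\preceq23\G$.
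\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}

Fix a balanced pair for every set $V$ of $n$ or $n-1$ rows, and denote its matrix by $\G(V)$. Let $\G_b=\G(V_b)$, and let $\w$, $\ell_i$ and $\A$ be as in \eqref{eq:A}. From now on put
\[
\K=\sum_{i=1}^Nw_i\rho(\ell_i)\x_i\x_i\tp,\qquad \G=\sum_{b=1}^B\G_b=\K+\gamma\A .
\]
Write $\K_b$ and $\A_b$ for the contributions of block $b$. The matrix $\G$ is positive definite, because the range of $\G_b$ is the span of $V_b$. By Lemma~\ref{lem:local}(b) and the rounding step,
\begin{equation}\label{eq:round}
\M(S)\succeq(1-7\delta)(1-2\delta)(\A+\K).
\end{equation}

The matrices $\G_b$ need not be close to one another, so we cannot compare the blocks with the full data by concentration. We use instead the fact that a given row could equally well have fallen in any block. This idea underlies the analyses of \citet{mirrokni2015} and \citet{barbosa2015}. Here we combine it with Lemma~\ref{lem:delete} and Chebyshev's sum inequality to obtain a bound that loses no constant factor.

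\begin{lemma}\label{lem:key}
For every fixed set $T$ of $k$ rows there is a random matrix $\R\succeq0$ such that
\begin{align}
(1-7\delta)\M(T)&\preceq\A+\R,\label{eq:cover}\\
\Exp\tr(\G^{-1}\R)&\le qd+B^{-1}\Exp\tr(\G^{-1}\K)+C\delta d.\label{eq:trace}
\end{align}
In particular, $\Exp\tr(\G^{-1}\R)\le(1+C\delta)d$.
\end{lemma}

\begin{proof}
For $\bm H\succeq0$ let $g_i(\bm H)=\max\{t\ge0:t\x_i\x_i\tp\preceq\bm H\}$. This equals $1/(\x_i\tp\bm H^{-1}\x_i)$ if $\x_i$ is in the range of $\bm H$, and zero otherwise. It is monotone, homogeneous and superadditive in $\bm H$. Let $\kappa(t)=\min(\delta,1/t)$, with $\kappa(0)=\delta$. Then $\kappa(t)$ is nonincreasing and $t\kappa(t)$ is nondecreasing. For $i\in V_b$ define
\[
h_i=g_i\{\G(V_b\setminus\{i\})\},\qquad
\omega_i=\kappa(h_i)\min(h_i,1/\ell_i),
\]
and put $\R=\sum_{i\in T}\omega_i\x_i\x_i\tp$.

\emph{Step 1: deleting a row from its own block.} We claim that
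\begin{equation}\label{eq:loo}
\rho(\ell_i)\le\omega_i+7\delta,\qquad \kappa(h_i)\le e^{7\delta}\min(\ell_i,\delta).
\end{equation}
If $\ell_i>1/7$, both are immediate. Otherwise Lemma~\ref{lem:delete} gives $|\log(h_i\ell_i)|\le7\ell_i$. This proves the second inequality for $\ell_i\le\delta$, and for $\ell_i>\delta$ it is trivial. Since $\rho(\ell_i)=\kappa(1/\ell_i)/\ell_i$, the two monotonicity properties of $\kappa$ give $\omega_i\ge e^{-7\ell_i}\rho(\ell_i)$. So $\rho(\ell_i)-\omega_i\le7\ell_i\rho(\ell_i)\le7\delta$.

By Lemma~\ref{lem:local}(a), every row with $\rho(\ell_i)<1$ has $w_i=1$. Hence $\sum_{i\in T}\{1-\rho(\ell_i)\}\x_i\x_i\tp\preceq\A$, and \eqref{eq:cover} follows from \eqref{eq:loo}.

\emph{Step 2: exchanging the blocks.} Fix $i$. By symmetry we may condition on $i\in V_1$. Let $\sigma=\sum_{b\ge2}g_i(\G_b)$. Superadditivity gives $g_i(\G)\ge1/\ell_i+\sigma$. So, with $0/0=0$,
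\begin{equation}\label{eq:share}
\omega_i\x_i\tp\G^{-1}\x_i\le\frac{\kappa(h_i)\min(h_i,1/\ell_i)}{1/\ell_i+\sigma}\le\frac{\kappa(h_i)h_i}{h_i+\sigma}.
\end{equation}

Let $U_1=V_1\setminus\{i\}$. For $b\ge2$, form $U_b$ by deleting an independent uniformly chosen row of $V_b$. Then $(U_1,\dots,U_B)$ is uniform over all $B$-tuples of disjoint $(n-1)$-sets that avoid $i$. Hence the numbers $a_b=g_i\{\G(U_b)\}$ are exchangeable, and $a_1=h_i$.

By Lemma~\ref{lem:local}(a), the average of $w_ru(\ell_r)$ over a block is at most $d/n\le\delta^2$. Put $\theta=1+154\delta^2$. Given the partition, Lemma~\ref{lem:delete} shows that $\sum_{b\ge2}a_b$ has mean at most $\theta\sigma$. By Jensen's inequality,
\[
\Exp\Big(\frac{a_1}{\sum_ba_b}\Bigm|V_1,\dots,V_B\Big)\ge\frac{h_i}{h_i+\theta\sigma}\ge\frac1\theta\cdot\frac{h_i}{h_i+\sigma}.
\]
Combining this with \eqref{eq:share} and using exchangeability,
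\begin{equation}\label{eq:exch}
\Exp(\omega_i\x_i\tp\G^{-1}\x_i)
\le\frac\theta B\,\Exp\frac{\sum_b\kappa(a_b)a_b}{\sum_ba_b}
\le\frac\theta B\,\Exp\frac{\sum_b\kappa(a_b)}{B}
=\frac\theta B\,\Exp\kappa(h_i).
\end{equation}
The second inequality is Chebyshev's sum inequality, which applies because $\kappa$ is nonincreasing.

\emph{Step 3: using the quota.} In block $b$ let $\tau=\max\{\ell_j:j\in V_b,\,w_j<1\}\le\delta^2$. By \eqref{eq:B2}, $\{1(i\in T)-w_i\}\{\min(\ell_i,\delta)-\tau\}\le0$ for all $i\in V_b$. Summing over the block,
\[
\sum_{i\in T\cap V_b}\min(\ell_i,\delta)\le\tr(\G_b^{-1}\K_b)+\delta^2(|T\cap V_b|-m)_+ .
\]
The variable $|T\cap V_b|$ has mean $m$ and variance at most $m$. So the last term has mean at most $\delta^2\sqrt m\le\delta d$. Since $\G_b=\K_b+\gamma\A_b\preceq\G$,
\[
\sum_b\tr(\G_b^{-1}\K_b)\le Bd-\gamma\sum_b\tr(\G^{-1}\A_b)=(B-1)d+\tr(\G^{-1}\K).
\]
Summing \eqref{eq:exch} over $i\in T$ and using \eqref{eq:loo}, we obtain
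\[
\Exp\tr(\G^{-1}\R)\le\theta e^{7\delta}\{qd+B^{-1}\Exp\tr(\G^{-1}\K)+\delta d\}.
\]
As $\tr(\G^{-1}\K)\le d$, this proves \eqref{eq:trace} and the last assertion.
\end{proof}

The value $\gamma=1/3$ is used only in the following inequality, where it matters that $\lambda/B<1/3<\lambda$ for every $B\ge2$.

\begin{lemma}\label{lem:det}
If $\A,\K,\R\succeq0$ and $\G=\K+\A/3\succ0$, then
\[
\log\frac{\det(\A+\R)}{\det(\A+\K)}\le\lambda\{\tr(\G^{-1}\R)-B^{-1}\tr(\G^{-1}\K)\}.
\]
\end{lemma}

\begin{proof}
Choose coordinates in which $\G=\bm I$ and $\A$ is diagonal. Then $\K$ is diagonal too. By Hadamard's inequality it suffices to show that
\[
\log t\le\lambda(r-c/B),\qquad t=\frac{a+r}{a+c},
\]
for $a,c,r\ge0$ with $c+a/3=1$. If $t\ge1$, then \eqref{eq:tangent} and $3\lambda>1$ give
\[
\lambda(r-c/B)=c\,\lambda(t-1/B)+\frac a3\,3\lambda(t-1)\ge(c+a/3)\log t .
\]
If $t<1$, then $r<c$. Since $a+c\le3$,
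\[
\log t\le\frac{r-c}{a+c}\le\frac{r-c}3\le\lambda r-\frac{\lambda c}B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Let $T$ be a D-optimal subdata. By \eqref{eq:round} and \eqref{eq:cover},
\[
\Eff_D(S)\ge\frac{(1-7\delta)^2(1-2\delta)}{Q},\qquad Q=\Big\{\frac{\det(\A+\R)}{\det(\A+\K)}\Big\}^{1/d}.
\]
For $\gamma=1/3$, Lemma~\ref{lem:det} and \eqref{eq:trace} give $\Exp\log Q\le q\lambda+C\delta=-\log v(B)+C\delta$.

For any $\gamma$, the arithmetic--geometric mean inequality and $\G\preceq\A+\K$ give
\[
Q\le\xi+\tr(\G^{-1}\R)/d.
\]
Thus $\Exp\log Q\le\Exp Q-1\le\Exp\xi+C\delta$, which completes \eqref{eq:ach}. For $\gamma=1$ we have $\xi+\tr(\G^{-1}\K)/d=1$, so \eqref{eq:trace} gives $\Exp Q\le1+q+C\delta$. Jensen's inequality yields the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
We use long vectors to hide the relevant directions from the blocks, as \citet{indyk2020} did for adversarial partitions. The bounds are trivial unless $p$ and $k/p$ are large, so assume $k\ge6p$.

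\emph{The data.} Fix $1\le j\le p$ and $L>1$. Let $J$ be a uniformly random $j$-subset of $\{1,\dots,p\}$. The data contain $k$ copies of every $\z\in\{0,\pm1\}^p$ with exactly $j$ nonzero entries. They also contain one outlying row $\z=L\bm e_t$ for each $t\notin J$, where $\bm e_t$ is the $t$-th unit vector. Add rows $\z=\bm0$ so that $B$ divides $N$. It suffices to bound the expected efficiency averaged over $J$.

Take a Sylvester Hadamard matrix of order $h$ with $j<h\le2j$. Its columns $2,\dots,j+1$ give $h$ sign vectors, which we place on the coordinates in $J$. Let $T$ consist of $\lfloor(k-p)/h\rfloor$ copies of each, together with all outlying rows. Put $k_0=h\lfloor(k-p)/h\rfloor\ge k-3p$. Then $|T|\le k$ and $\det\M(T)=k_0^{j+1}L^{2(p-j)}$.

For a set $S$ of $k$ rows let
\[
Y=\frac1{k}\sum_{i\in S}Y_i,\qquad Y_i=\frac1j\sum_{t\in J}z_{it}^2\in[0,1].
\]
Hadamard's inequality and the arithmetic--geometric mean inequality give $\det\M(S)\le k(L^2+k)^{p-j}(kY)^j$. By Jensen's inequality,
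\begin{equation}\label{eq:Y}
\Exp\,\Eff_D(S)\le\frac{k}{k-3p}\Big(1+\frac k{L^2}\Big)(\Exp Y)^{j/d}.
\end{equation}

\emph{Part (a).} Let $I_b$ be the set of $t$ such that $L\bm e_t$ does not occur in block $b$. A given content of the block has the same probability for every $J\subset I_b$, and probability zero for other $J$. So, given the block and the auxiliary random numbers, $J$ is a uniform $j$-subset of $I_b$. Each row chosen by the block therefore has conditional mean of $Y_i$ at most $j/|I_b|$.

The variable $|I_b|-j$ counts the outlying rows outside block $b$, and is hypergeometric. By Theorem 4 of \citet{hoeffding1963}, the mean of any convex function of it is at most the corresponding mean for $X\sim\mathrm{Bin}(p-j,q)$. Let $X'$ be $X$ plus an independent Bernoulli$(q)$ variable. With $0/0=0$,
\[
1\ge\Exp\frac{j-1}{j-1+X'}+\Exp\frac{X'}{j-1+X'}\ge\{j-1+(p-j+1)q\}\,\Exp\frac1{j+X}.
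\]
Hence
\begin{equation}\label{eq:EY}
\Exp Y\le\frac{j}{j-1+(p-j+1)q}.
\end{equation}
Take $j=\lceil\alpha p\rceil$. By \eqref{eq:alpha}, the right side is $\lambda+O(1/p)$ and $j/d=\alpha+O(1/p)$, uniformly in $B$. Part (a) follows from \eqref{eq:Y} with $L^2=kp$.

\emph{Part (b).} Keep these values of $j$ and $L$, and let $a>0$. Given block $b$ and the auxiliary random numbers, $jY_i$ is hypergeometric for each forwarded row. Hoeffding's inequality for sampling without replacement shows that $Y_i>j/|I_b|+a$ has probability at most $e^{-2ja^2}$. Let $r=\Exp|I_b|=j+(p-j)q\ge p/2$. The same inequality shows that $|I_b|<r-ap$ has probability at most $e^{-2ja^2}$. Outside the latter event, $j/|I_b|\le j/r+2a$.

Thus, with probability at least $1-2k_1e^{-2ja^2}$, all forwarded rows have $Y_i\le j/r+3a$. The same bound then holds for $Y$, however $S$ is chosen. Taking $a^2=\log(2k_1p)/(2j)$ gives $\Exp Y\le\lambda+C\sqrt{(\log k_1)/p}$. Now apply \eqref{eq:Y}.
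\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bound is Theorem~\ref{thm:conv}(a). For $m\ge100d$, the lower bound follows from \eqref{eq:ach}, Jensen's inequality and $\delta^2\le2pB/k$. For $m<100d$ it is trivial if $C$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:AE}}

\begin{proof}
Fix $T$ with $|T|=k$, take $\R$ from Lemma~\ref{lem:key}, and put $Z=1+\tr(\G^{-1}\R)$. Since $\R\preceq(Z-1)\G$, we have $\A+\R\preceq Z(\A+\K)$. By \eqref{eq:round} and \eqref{eq:cover},
\[
\M(T)\preceq(1+C\delta)Z\,\M(S),\qquad \Exp Z\le(1+C\delta)(p+2).
\]
Inverting the matrix inequality gives the variance bound. Applying $\Phi$ to it, and then Jensen's inequality to $1/Z$, gives the efficiency bound.

For the converse, use the data in the proof of Theorem~\ref{thm:conv} with $j=1$ and $J=\{t\}$. Multiply all covariates by $\eta>0$, keeping $Y$ defined from the unscaled values. Under $T$, the intercept has variance $1/k_0$ and slope $t$ has variance $1/(\eta^2k_0)$. Every other slope has variance at most $2/(\eta^2L^2)$. Under $S$, slope $t$ has variance at least $1/(\eta^2kY)$. Both $\Eff_A(S)$ and $\Eff_E(S)$ are at most $\tr\{\M(T)^{-1}\}$ divided by this variance, and hence at most
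\[
kY\{(1+\eta^2)/k_0+2p/L^2\}.
\]
By \eqref{eq:EY}, $\Exp Y\le1/(pq)$. Let $\eta\to0$ and $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

\begin{proof}
Fix $0<\theta<1$ and $L\ge2$. Let $\nu_1,\dots,\nu_p$ be independent with $\Pr(\nu_t=s)=(1-\theta)\theta^{s-1}$ for $s\ge1$. The data contain the rows $\z=L^s\bm e_t$ for $1\le s\le\nu_t$ and $1\le t\le p$, and all other rows have $\z=\bm0$. As $N\to\infty$, the probability that $\sum_t\nu_t\ge N$ vanishes. The block labels of the nonzero rows, jointly with the $\nu_t$, converge in total variation to independent uniform labels. A block's content is determined by its nonzero rows, so it suffices to bound every rule in this limit.

Call $L^{\nu_t}\bm e_t$ the top row of axis $t$. Suppose that the largest exponent a block sees on axis $t$ is $s$. The likelihood of $\nu_t$ is then proportional to $q^{\nu_t}1(\nu_t\ge s)$, so the conditional probability of $\nu_t=s$ is $1-\theta q$. Every chosen row is therefore a top row with probability at most $1-\theta q$. By Markov's inequality, $S$ contains all $p$ top rows with probability at most $k(1-\theta q)/p$.

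The top rows and one zero row have information determinant $\prod_tL^{2\nu_t}$. If $S$ misses a top row, Hadamard's inequality gives $\det\M(S)\le k2^pL^{-2}\prod_tL^{2\nu_t}$. Hence
\[
\cE_D\le k(1-\theta q)/p+(k2^p/L^2)^{1/d}.
\]
Let $L\to\infty$ and $\theta\to1$.
\end{proof}

\end{document}
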